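# The clique polytope: all facets with right-hand side one, and the number of facets with bounded right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract:** The clique polytope $\mathbb P_n(b)$ is the convex hull of the edge sets of the non-trivial cliques with at most $b$ nodes in $K_n$. Dijkhuizen and Faigle showed that five classes of inequalities with right-hand side 1 induce facets when $4\le b\le n$. In the same range, we characterize all facet inducing inequalities with integer coefficients and right-hand side 1. The criterion is graph-theoretic, does not involve $b$, and can be checked in $O(n^4)$ steps. More generally, the facets with right-hand side $r\ge1$ do not depend on $b$ once $b\ge 4r+2$. Finally, for $r\le b^2$ and $r$ growing faster than every power of $\log n$, the number of facets with right-hand side at most $r$ is $r^{(1/4+o(1))n^2}$.

**Keywords:** Integer linear programming; Cutting-plane; Clique polytope; Facet

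## 1. Introduction

Cutting-plane algorithms usually work with a short list of inequalities whose coefficients are small integers. When such an algorithm performs badly, one would like to know whether the list has missed other inequalities of the same simple form. This calls for a characterization of all facets of that form, and for an estimate of how many more become available when larger numbers are admitted.

Dijkhuizen and Faigle (1993) met this situation for the problem of finding a heaviest clique with at most $b$ nodes in an edge-weighted complete graph. Their Proposition 4 lists facets of the associated polytope $\mathbb P_n(b)$. Apart from nonnegativity and two bounds on the number of edges, these are the triangle, Z-, W-, S- and partition inequalities. All five classes have right-hand side 1, and all induce facets for every $b\ge4$. The resulting algorithm performed poorly, and the authors asked for further simple classes of facets.

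The closest later work is that of Park, Lee and Park (1996), who add node variables and obtain new classes of facets in the edge variables by projection. Further facets for the model with node variables are given by Macambira and de Souza (2000), Sørensen (2004) and Djeumou Fomeni (2015). These results concern particular classes. We know of no earlier characterization or asymptotic count of all facets of $\mathbb P_n(b)$ with a given positive right-hand side.

This note provides a characterization for right-hand side 1 and a count for larger right-hand sides. Section 2 shows that the facets with right-hand side $r\ge1$ are the same for all $b\ge4r+2$. Section 3 determines, for $b\ge4$, all valid integral inequalities with right-hand side 1 and the exact dimensions of their faces (Proposition 2). The five classes above are special cases. They comprise $O(n2^n)$ inequalities, whereas the criterion yields at least $2^{n^2/4-O(n)}$. In Sections 4 and 5 we show that, for $b\ge4$ and $1\le r\le b^2$, the $\binom n2$-th root of the number of facets with right-hand side between 1 and $r$ equals $\sqrt r$ up to a power of $\log n$ (Proposition 4).

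Our results are structural, and we make no claim about computational performance.

## 2. The clique polytope and its tight sets

Let $K_n=(V,E)$ and $d=\binom n2$. Edges are regarded as two-element sets of nodes, and $E(S)$ is the set of edges inside $S\subseteq V$. The polytope $\mathbb P_n(b)$ is the convex hull of the incidence vectors of the sets $E(S)$ with $2\le |S|\le b$. We assume $4\le b\le n$, so that its dimension is $d$. For $a\in\mathbb R^E$ and $F\subseteq E$ we write

$$a(F)=\sum_{e\in F}a_e,\qquad a[S]=a(E(S)),\qquad a(v:S)=\sum_{u\in S\setminus\{v\}}a_{uv}.$$

Each facet is induced by a unique inequality $a\cdot x\le r$ with relatively prime integers $a_e$. We call $r$ the *right-hand side* of the facet. Validity implies $a_e\le r$ for all $e$. So if $r\le0$, the inequality is a nonnegative combination of the inequalities $x_e\ge0$ and $x(E)\ge1$. From now on, $r$ is a positive integer.

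A set $S$ is *tight* if $a[S]=r$. Let

$$Z_b(a)=\{z\in\mathbb R^E : z[S]=0\text{ for all tight }S\text{ with }|S|\le b\}.$$

Because $r\neq0$, a valid inequality induces a face of dimension

$$d-1-\dim Z_b(a).\tag{2.1}$$

The *degrees* of a tight set $S$ are the numbers $\delta_v=a(v:S)$, $v\in S$. They satisfy

$$\sum_{v\in S}\delta_v=2r,\qquad a[S\setminus J]=r-\sum_{v\in J}\delta_v+a[J]\quad(J\subseteq S).\tag{2.2}$$

In particular, they are nonnegative if the inequality holds for all subsets of $S$.

**Proposition 1.** *Let $a\in\mathbb Z^E$ satisfy $a[S]\le r$ whenever $|S|\le2r+2$. Then*

(1) *$a[S]\le r$ for all $S\subseteq V$;*

(2) *the face of $\mathbb P_n(b)$ induced by $a\cdot x\le r$ has the same dimension for all $b$ with $4r+2\le b\le n$.*

*Hence, for $4r+2\le b\le n$, the polytopes $\mathbb P_n(b)$ and $\mathbb P_n(n)$ have the same facet inducing integral inequalities with right-hand side $r$.*

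**Proof.** Suppose that $S$ is a minimal set with $a[S]>r$, say $a[S]=r+k$. Minimality gives $a(v:S)\ge k$ for every $v\in S$. Summation yields $k|S|\le2(r+k)$. Thus $|S|\le2r+2$, a contradiction.

For (2), let $S$ be tight with $|S|\ge4r+3$, and let $Y$ be its set of nodes of degree 0. By (2.2), $|Y|\ge2r+3$ and $a\le0$ on $E(Y)$. Choose a maximal $I\subseteq Y$ such that $a$ vanishes on $E(I)$. Then $S\setminus J$ is tight for every $J\subseteq I$. In the tight set $S\setminus I$, each $v\in Y\setminus I$ has degree $-a(v:I)\ge1$. Therefore $|Y\setminus I|\le2r$, and $I$ has a three-element subset $I_0$.

Each edge misses a node of $I_0$, so

$$\sum_{J\subseteq I_0}(-1)^{|J|}z[S\setminus J]=0\qquad\text{for all }z\in\mathbb R^E.$$

By induction on $|S|$, every $z\in Z_{4r+2}(a)$ vanishes on all tight sets. Now apply (2.1). □

The bound $2r+2$ is best possible, as the incidence vector $a$ of $r+1$ disjoint edges shows.

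## 3. Facets with right-hand side one

Given $a\in\mathbb Z^E$, let $G=\{e\in E:a_e=1\}$. A node $w\notin e$ is *neutral* to $e\in G$ if $a(w:e)=0$.

We define a graph $H(a)$ whose vertices are the edges of $K_n$. For $e=uv\in G$ and $w\notin e$, we *link* $uw$ with $vw$ if

- $w$ is neutral to $e$, or
- $w$ is an endpoint of an edge $f\in G$, disjoint from $e$, with $a[e\cup f]=1$.

We *mark* the vertex $ww'$ of $H(a)$ if

- $a_{ww'}=1$, or
- $a_{ww'}=0$ and $w,w'$ are neutral to a common edge of $G$.

Let $\kappa(a)$ be the number of components of $H(a)$ that are bipartite and have no marked vertex. An isolated vertex counts as bipartite.

**Proposition 2.** *Let $4\le b\le n$ and $a\in\mathbb Z^E$.*

(1) *The inequality $a\cdot x\le1$ is valid for $\mathbb P_n(b)$ if and only if $a_e\le1$ for all $e\in E$ and $a[e\cup f]\le1$ for all $e,f\in G$.*

(2) *If it is valid, its face has dimension $d-1-\kappa(a)$. In particular, it induces a facet if and only if each component of $H(a)$ contains a marked vertex or an odd cycle.*

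(3) *If it induces a facet, all coefficients lie in $\{1,0,-1,-2\}$.*

**Proof.** The conditions in (1) are clearly necessary. Assume that they hold. Then the third side of a triangle with two sides in $G$ has coefficient at most $-1$. By Proposition 1, it suffices to consider $|S|\le4$. If $S$ contains two disjoint edges of $G$, it is their union. Otherwise $G\cap E(S)$ is a star with $k\ge0$ edges, and $a[S]\le k-\binom k2\le1$.

For (2), we show that $Z_b(a)$ is the solution space of

$$z_e=0\quad(e\text{ marked}),\qquad z_e+z_f=0\quad(e,f\text{ linked}).\tag{3.1}$$

This space has dimension $\kappa(a)$, so (2.1) then applies. Note that validity gives $a(w:e)\le0$ whenever $e\in G$ and $w\notin e$.

Let $z\in Z_b(a)$ and $e\in G$. Since $e$ is tight, $z_e=0$. If $w$ is neutral to $e$, then $e\cup\{w\}$ is tight, and $z(w:e)=0$. If $w'$ is also neutral to $e$ and $a_{ww'}=0$, then $e\cup\{w,w'\}$ is tight, and $z_{ww'}=0$. Finally, let $f=ww'\in G$ be disjoint from $e$ with $e\cup f$ tight. Then

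$$a(w:e)+a(w':e)=-1,\qquad z(w:e)+z(w':e)=0.$$

By the first equation, one of $w,w'$ is neutral to $e$. Hence both terms of the second equation vanish. Thus $z$ solves (3.1).

Conversely, let $z$ solve (3.1), and let $S$ be tight. By (2.2), each $uv\in G\cap E(S)$ satisfies $\delta_u+\delta_v\ge1$. The degrees sum to 2, so a maximal matching $M$ in $G\cap E(S)$ has one or two edges. Let $T$ be the set of their endpoints. Then

$$1=a[S]=a[T]+\sum_{w\in S\setminus T}\ \sum_{e\in M}a(w:e)+\sum_{f\in E(S\setminus T)}a_f .\tag{3.2}$$

Here $a[T]\le1$ and all other terms are nonpositive. Therefore $T$ is tight, each $w\in S\setminus T$ is neutral to each $e\in M$, and each $f\in E(S\setminus T)$ is marked. If $z[S]$ is expanded as in (3.2), every term vanishes by (3.1). This proves (2).

For (3), the case $b=4$ of (2) gives $Z_4(a)=\{0\}$. So every edge lies in a tight set with at most four nodes. If this set contains at most three edges of $G$, its negative coefficients sum to at least $-2$. Otherwise its edges in $G$ form a 4-cycle, whose diagonals have negative coefficients with sum $-3$. □

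The whole test takes $O(n^4)$ arithmetic operations. An odd-cycle condition of a similar form appears in the work of Balas and Ng (1989) on the set covering polytope.

We illustrate the criterion with two classes. Let $T$ be a tree in $K_n$ with at least two edges, and let $X$ be one of its two colour classes. Let $\bar T$ consist of the pairs at distance 2 in $T$, together with all pairs in $X$ other than pairs of leaves at distance 4. Consider

$$x(T)-x(\bar T)\le1.\tag{3.3}$$

Stars give the triangle and partition inequalities. Paths with four and five nodes give the Z- and W-inequalities.

Next, let $e_i=u_iv_i$ $(1\le i\le m)$ be disjoint edges, $m\ge3$. For $i<j$, choose an edge $f_{ij}$ between $e_i$ and $e_j$. We require $f_{1j}=u_1u_j$ and $f_{2j}=u_2v_j$, and leave the other choices free. Consider

$$\sum_i x_{e_i}-\sum_{i<j}x_{f_{ij}}\le1.\tag{3.4}$$

**Proposition 3.** *For $4\le b\le n$, all inequalities (3.3) and (3.4) induce facets of $\mathbb P_n(b)$.*

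**Proof.** We begin with (3.3). Two adjacent tree edges span a tight set, and so do two disjoint tree edges joined by a third. Any other two tree edges are joined by a member of $\bar T$. Indeed, their endpoints in $X$ form such a pair unless they are leaves at distance 4, and then the other endpoints have distance 2. So (3.3) is valid.

Let $p_0,\dots,p_k$ be a path in $T$. We show by induction that the component of $p_0p_k$ contains a mark. For $k=1$ and $k=3$ the pair is itself marked. For $k=2$ it is linked with $p_0p_1$. For $k\ge4$, the set $\{p_0,p_1,p_{k-1},p_k\}$ is tight unless $k=4$ and $p_0p_4\in\bar T$. In that case we may assume by symmetry that $p_0$ has a tree neighbour $q\ne p_1$, and $\{p_0,q,p_3,p_4\}$ is tight. In both cases, $p_0p_k$ is linked with $p_0p_{k-1}$.

A node $w$ outside the tree is neutral to all tree edges. So pairs of such nodes are marked, and the edges from $w$ to the tree lie in one component. This component contains the marked pair $wp_2$, for any tree path $p_0,p_1,p_2$.

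In (3.4), each $e_i\cup e_j$ is tight. Hence the inequality is valid, and the four edges between $e_i$ and $e_j$ lie in one component. The nodes $v_2,\dots,v_m$ are neutral to $e_1$, the nodes $v_1,u_3,\dots,u_m$ are neutral to $e_2$, and $v_1,v_2$ are neutral to $e_3$. So $v_1v_2$ is marked, as are $v_1u_j$ and $v_2v_j$ for $j\ge3$. For $3\le i<j$, at least one of $u_iu_j$ and $v_iv_j$ is marked. If $w,w'$ lie outside the matching, then $ww'$ and $wv_i$ are marked, and $wu_i$ is linked with $wv_i$. □

The argument for (3.3) also covers the S-inequality. There $T$ is a path $p_0,\dots,p_5$, and $\bar T$ consists of $p_0p_5$ and the pairs at distance 2. Other individual members of these classes may also be known.

For $m=\lfloor n/2\rfloor$, (3.4) gives $4^{\binom{m-2}2}=2^{n^2/4-O(n)}$ facets. These can cut deeply. If $3\le m\le3\binom b2$, the vector with value $1/3$ on $e_1,\dots,e_m$ and 0 elsewhere satisfies every facet inducing inequality listed by Dijkhuizen and Faigle. Yet it gives the left side of (3.4) the value $m/3$.

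## 4. Facets with larger right-hand sides

Let $\varphi(n,b,r)$ be the number of facets of $\mathbb P_n(b)$ with right-hand side between 1 and $r$. We put $\ell=\lceil\log_2n\rceil$. The letter $c$ denotes positive absolute constants, not always the same.

**Proposition 4.** *For $4\le b\le n$ and $1\le r\le b^2$,*

$$\frac{\sqrt r}{c\,\ell^{2}}\ \le\ \varphi(n,b,r)^{1/d}\ \le\ c\,\ell^5\sqrt r .$$

*In particular, $\varphi(n,b,r)=r^{(1/4+o(1))n^2}$ if, in this range, $n\to\infty$ and $\log r/\log\log n\to\infty$.*

We prove the lower bound here and the upper bound in Section 5. The construction uses permutations to index facets, an idea that Castillo and Ferroni (2026) employ for general 0/1-polytopes. It also uses sequential lifting (Padberg, 1973).

### 4.1. Reduction to a subgraph

Put $s=\lfloor\sqrt r/\ell^2\rfloor$, so that $2s+2\le b$. Since $\varphi\ge1$, we may assume that $s\ge3$ and that $n$ is large.

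Suppose that $\Gamma\subseteq E$ and $a\in\mathbb Z^\Gamma$ have two properties with respect to the cliques $S$ of $\Gamma$ with at most $b$ nodes:

(i) all of them satisfy $a[S]\le s^2$;

(ii) the edge-incidence vectors of those with $a[S]=s^2$ span $\mathbb R^\Gamma$.

Add an edge $e$ to $\Gamma$, and give it the largest weight that preserves (i). This weight is an integer, and some clique containing $e$ becomes tight. So (ii) is preserved as well. Repeating this step extends $a$ to a facet inducing inequality $a\cdot x\le s^2$. Different weightings of $\Gamma$ lead to different facets, all counted by $\varphi(n,b,r)$.

### 4.2. The construction

The *main nodes* of $\Gamma$ form $\ell$ ordered *layers*, each consisting of $q$ *blocks*. A block has $2s$ nodes, with *positions* $1,\dots,2s$. The parity of a node is that of its position. The other nodes, and all edges of $\Gamma$, are as follows.

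(a) Two nodes of one block are joined with weight 1 if their parities differ, and with weight 0 otherwise.

(b) For each main node $v$ and each block $B$ of a later layer, choose an enumeration $w_1,\dots,w_{2s}$ of $B$ in which $w_k$ has the parity of $k$. Join $v$ to $w_k$ with weight $-\lfloor k/2\rfloor$.

(c) For each layer $\alpha$ and position $p$, there is a node $\rho_{\alpha p}$. It is joined with weight $s^2$ to the nodes of position $p$ in layer $\alpha$, and with weight 0 to all main nodes of later layers.

(d) For each position $p$, there is a node $\pi_p$. It is joined with weight 0 to the main nodes whose position equals $p$ or differs from $p$ in parity. If $p,p'$ differ in parity, $\pi_p\pi_{p'}$ is an edge of weight $s^2-1$. Two further nodes $o,o'$ are joined to each other with weight 1, and to all $\pi_p$ with weight 0.

(e) Consider the following $2\ell+8$ node sets $U$:

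- the nodes $\rho_{\alpha p}$ of one layer, together with the main nodes of one parity in the later layers;
- the main nodes of one parity, together with the $\pi_p$ of one (possibly different) parity and one of $o,o'$.

For each $U$, add a new triangle with edge weights $s^2,s^2,-s^2$, and join its nodes to all of $U$ with weight 0.

No set $U$ contains an edge of positive weight. Every edge of weight 0 in (a), (c) or (d) lies in some $U$. We take $q$ as large as $n$ permits and leave any remaining nodes isolated.

### 4.3. Proof of the lower bound

We first check (i). Let $v$ and $B$ be as in (b), and let $T\subseteq B$ have $i$ odd and $j$ even nodes. Then

$$a[T]+a(v:T)\le ij-\binom i2-\binom{j+1}2=-\tfrac12(i-j)(i-j-1)\le0,\tag{4.1}$$

with equality throughout for $T=\{w_1,\dots,w_k\}$.

A clique $S$ meets at most one block in each layer. Let $S'$ be its set of main nodes, and let $T_0$ be the part of $S'$ in the first layer that it meets. By (4.1), and because the weights in (b) are nonpositive,

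$$a[S']\le a[T_0]\le s^2.$$

If $S$ meets a triangle from (e), it lies in the union of that triangle and its set $U$, so $a[S]\le s^2$. Otherwise one of the following cases applies.

- $S$ contains $o$ or $o'$. Then it lies in a set $\{o,o',\pi_p,\pi_{p'}\}$, and $a[S]\le s^2$.
- $S$ contains $\rho_{\alpha p}$ and a main node of layer $\alpha$. Then $|T_0|=1$, and $a[S]=s^2+a[S']\le s^2$.
- $S=S'\cup\{\pi_p,\pi_{p'}\}$ with $p\ne p'$. Then $|T_0|\le2$, and $a[S]=s^2-1+a[S']\le s^2$.
- In all other cases, $a[S]=a[S']$.

For (ii), let $z\in\mathbb R^\Gamma$ vanish on the tight cliques with at most $2s+2$ nodes. A triangle from (e) and its two positive edges are tight, so $z$ is zero on the triangle. These three sets stay tight when a node of $U$ is added, so $z$ is zero between the triangle and $U$. Adding both ends of an edge of weight 0 in $U$ to a positive triangle edge shows that $z$ is zero on that edge too. The edges of weight $s^2$ in (c) are themselves tight.

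Now let $u,v$ lie in one block, at positions $p,p'$ of different parity. The tight sets $\{\pi_p,\pi_{p'},u,v\}$ and $\{\pi_p,\pi_{p'},o,o'\}$ give

$$z_{uv}=-z_{\pi_p\pi_{p'}}=z_{oo'}.$$

A whole block is tight, so this common value is zero. Finally, let $v$ have position $p$ in layer $\alpha$. By (4.1), the sets $\{\rho_{\alpha p},v,w_1,\dots,w_k\}$ are tight. They give $z_{vw_k}=0$ for $k=1,\dots,2s$ in turn. Hence $z=0$.

There are $O(s\ell)=O(n/\ell)$ nodes that are not main. So the number of edges in (b) is $d'=(1-O(1/\ell))d$. Each pair $(v,B)$ accounts for $2s$ of these edges and admits $(s!)^2\ge(s/3)^{2s}$ weightings. Since $s^{1/\ell}\le2$, we obtain

$$\varphi(n,b,r)\ge(s/3)^{d'}\ge(s/c)^d.\qquad\square$$

## 5. The upper bound

Fix $r\le n^2$ and put $t=\sqrt r$. Let $\mathcal A$ be the set of all $a\in\mathbb Z^E$ for which $a\cdot x\le r$ induces a facet of $\mathbb P_n(b)$. It suffices to prove

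$$|\mathcal A|\le(c\,t\ell^5)^d,\tag{5.1}$$

since summing over the right-hand sides costs a factor of at most $n^2\le2^d$. In this section, tight sets are required to have at most $b$ nodes. For $L\subseteq E$ we write $L[S]=L\cap E(S)$.

We think of $L$ as the set of edges whose coefficients are still undetermined. A tight set with many such edges leaves few possibilities for their coefficients. If all tight sets have few such edges, a volume argument bounds the number of facets.

### 5.1. The coefficients inside a tight set

For a compact set $Q\subseteq\mathbb R^m$, let $\omega(Q)$ be the expectation of $\max_{y\in Q}g\cdot y$, where $g$ is a standard Gaussian vector. We use three known facts.

(A) If $Q$ is convex, its volume is at most $(c\,\omega(Q)/m)^m$. This is Urysohn's inequality (see Pisier, 1989). Applied to $Q+[-\frac12,\frac12]^m$, it shows that $Q$ contains at most $\big(c(1+\omega(Q)/m)\big)^m$ integral points.

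(B) If $Q$ consists of $N$ vectors of length at most $\sigma$, then $\omega(Q)\le\sigma\sqrt{2\ln N}$.

(C) If $A$ is a symmetric matrix of order at most $n$ with zero diagonal, there is a vector $\lambda\ge0$ such that $\operatorname{Diag}(\lambda)-A$ is positive semidefinite and

$$\sum_v\lambda_v\le c\,\ell\max\{\xi^{\mathrm T}A\xi:\ \xi_v=\pm1\text{ for all }v\}.$$

This is the dual form of the logarithmic bound for the semidefinite relaxation of this maximum (Nemirovski, Roos and Terlaky, 1999; Charikar and Wirth, 2004).

For $U\subseteq S$, say that $S$ *$D$-peels to $U$ in $L$* if the nodes of $S\setminus U$ can be deleted one by one from the graph $(S,L[S])$, each having at most $D$ neighbours when it is deleted.

**Proposition 5.** *Suppose that $S$ $D$-peels to $U$ in $L$, where $D\ge1$, and that $F=L[S]\setminus L[U]$ has at least $t\sqrt D$ edges. Let $\mathcal B\subseteq\mathcal A$ consist of vectors that agree outside $L$, each having a tight set that contains $S$. Then the members of $\mathcal B$ have at most $\gamma_0^{|F|}$ different restrictions to $F$, where $\gamma_0=c\,t\ell^3$.*

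**Proof.** Let $a\in\mathcal B$, let $S'\supseteq S$ be tight, and let $A$ be the matrix of the coefficients on $S'$. If the sign vector $\xi$ is positive exactly on $T$, then

$$\xi^{\mathrm T}A\xi=4a[T]+4a[S'\setminus T]-2a[S']\le6r.$$

Take $\lambda$ from (C), and round each entry up to a number $2^k/n$ with integral $k\ge0$. The matrix $M=\operatorname{Diag}(\lambda)-A$ remains positive semidefinite, and $\sum\lambda_v\le cr\ell$. Each entry has at most $c\ell$ possible values. So there are at most $(c\ell)^{2|F|}$ possibilities for $\lambda$ on the endpoints of $F$. We fix one of them.

List the nodes of $S\setminus U$ in their order of deletion, followed by those of $U$. Let $N_v$ be the set of earlier $F$-neighbours of $v$. Then $N_v\subseteq S\setminus U$ and $\sum|N_v|=|F|$, and each node lies in at most $D$ of these sets. We ignore the nodes with $N_v=\emptyset$.

Specify the vectors $y_v=(a_{uv})_{u\in N_v}$ in this order. When $v$ is reached, the principal submatrix $M_v$ of $M$ on $N_v$ is already determined. Semidefiniteness gives

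$$(g\cdot y_v)^2\le\lambda_v\,g^{\mathrm T}M_v\,g\qquad\text{for all }g.$$

So $y_v$ lies in a known compact convex set $Q_v$ with

$$\omega(Q_v)\le\omega_v:=\Big(\lambda_v\sum_{u\in N_v}\lambda_u\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality, $\sum\omega_v\le cr\ell\sqrt D\le ct\ell|F|$. By (A) and the weighted inequality of arithmetic and geometric means, the number of choices is at most

$$\prod_v\Big(c\big(1+\omega_v/|N_v|\big)\Big)^{|N_v|}\le(c\,t\ell)^{|F|}.\qquad\square$$

### 5.2. Dense parts

Put $\gamma_1=c\,t\ell^5\ge\gamma_0$, with a sufficiently large constant, and $\gamma=2^{21}\gamma_1$. Suppose, for a contradiction, that $|\mathcal A|>\gamma^d$.

Choose a minimal $L\subseteq E$ for which some $\mathcal B\subseteq\mathcal A$ consists of more than $\gamma^{|L|}$ vectors that agree outside $L$. Then $L\ne\emptyset$. By minimality, for nonempty $F\subseteq L$, at most $\gamma^{|L|-|F|}$ members of $\mathcal B$ have the same restriction to $F$. This is the usual passage to a spread family (cf. Alweiss et al., 2021).

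For $S\subseteq V$ and $j\ge0$, let $S_j$ be the largest subset of $S$ in which every node has at least $2^j$ $L$-neighbours. The *levels*

$$F_j=L[S_j]\setminus L[S_{j+1}]\qquad(0\le j<\ell)$$

partition $L[S]$, and $S_j$ $2^{j+1}$-peels to $S_{j+1}$. Every node of $S_j\setminus S_{j+1}$ meets at least $2^j$ edges of $F_j$, so $|S_j\setminus S_{j+1}|\le2^{1-j}|F_j|$.

Call level $j$ *heavy* if $|F_j|>2t\,2^{j/2}$. If no level from $j$ onwards is heavy, then

$$|S_j|\le\sum_{i\ge j}4t\,2^{-i/2}\le14t\,2^{-j/2}.\tag{5.2}$$

Let $j_0$ be the least integer with $2^{j_0}\ge\ell$. Call $a\in\mathcal B$ *good* if none of its tight sets has a heavy level $j\ge j_0$.

If $a$ is not good, choose an offending tight set $S$ and its highest heavy level $j$. By (5.2),

$$|S_j|\le2^{1-j}|F_j|+14t\,2^{-(j+1)/2}\le7\cdot2^{-j}|F_j|\le7|F_j|/\ell.$$

The pair $(j,S_j)$ determines $S_{j+1}$ and $F_j$. By Proposition 5, the number of vectors that give rise to a fixed pair is at most

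$$\gamma_0^{|F_j|}\gamma^{|L|-|F_j|}\le\gamma^{|L|}\,2^{-21|F_j|}\le\gamma^{|L|}\,n^{-3|S_j|}.$$

Since $\ell\sum_{k\ge1}n^kn^{-3k}\le\frac12$, it follows that

$$\text{more than }\tfrac12\gamma^{|L|}\text{ members of }\mathcal B\text{ are good.}\tag{5.3}$$

### 5.3. Sparse parts

For a tight set $S$ of a good vector, call $S_{j_0}$ its *core* and $R(S)=L[S]\setminus L[S_{j_0}]$ its *rim*. Cores, rims and levels always refer to the fixed set $L$. By (5.2), the core has at most $14t$ nodes. Moreover, $S$ $2\ell$-peels to its core in every subset of $L$.

**Proposition 6.** *Let $i\ge0$ be an integer and $L'\subseteq L$. Let $\mathcal C\subseteq\mathcal B$ consist of good vectors that agree outside $L'$. Suppose that $|R(S)\cap L'|\le2^it\ell$ for every tight set $S$ of every member of $\mathcal C$. Then*

$$|\mathcal C|\le\gamma_1^{|L'|}(1-1/\ell)^{-i|L|}.$$

**Proof.** The statement is trivial for $L'=\emptyset$. We use induction on $i$.

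For $i=0$ we adapt the volume argument for counting facets of 0/1-polytopes (see Ziegler, 2000). Let $\mathcal S$ be the family of sets that are tight for some member of $\mathcal C$. Let $Q\subseteq\mathbb R^{L'}$ be the convex hull of 0 and the incidence vectors of the sets $L'[S]$, $S\in\mathcal S$.

Split $L'[S]$ into $R(S)\cap L'$ and the sets $F_j\cap L'$ with $j_0\le j<\ell$. The first part has at most $t\ell$ edges, and so at most $(d+1)^{t\ell}$ possible values. The part $F_j\cap L'$ has at most $2t\,2^{j/2}$ edges and is determined by $S_j$. By (5.2), it has at most $(n+1)^{14t2^{-j/2}}$ possible values. These counts include the empty set. Applying (B) to each part gives

$$\omega(Q)\le c\,t\ell^{3/2}+\ell\cdot c\,t\ell^{1/2}\le c\,t\ell^{3/2}.$$

The polyhedron

$$\{y\in\mathbb R^{L'}:\ y(L'[S])\le r-a(E(S)\setminus L')\text{ for all }S\in\mathcal S\}$$

is the same for all $a\in\mathcal C$. Since $a$ induces a facet, its restriction to $L'$ is a vertex of this polyhedron. Choose $|L'|$ linearly independent constraint vectors that are active there. Together with 0, they span a simplex of volume at least $1/|L'|!$. This simplex lies in $Q$ and in the normal cone of the vertex. Normal cones of different vertices have disjoint interiors, so (A) yields

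$$|\mathcal C|\le|L'|!\,\operatorname{vol}(Q)\le(c\,t\ell^{3/2})^{|L'|}\le\gamma_1^{|L'|}.$$

Now let $i\ge1$ and $m=2^{i-1}t\ell$. For each $a\in\mathcal C$, choose a maximal sequence of tight sets $S^1,\dots,S^k$, possibly empty, such that each $R(S^p)\cap L'$ has more than $m$ edges outside the earlier rims. Let $x$ be the sum of the incidence vectors of the sets $R(S^p)\cap L'$, and let $X$ be its support. Then

$$km\le|X|,\qquad x(L')\le2km\le2|X|.$$

The *type* of $a$ consists of $x$ and the sequence of the $k$ cores. Each core has at most $(n+1)^{14t}$ possible values, and $k\le|X|/(t\ell)$. So at most $c^{|X|}$ types have a given $x$.

Fix a type and a vector $a^*$ of that type, with sequence $T^1,\dots,T^k$. Let $a$ have the same type, with sequence $S^1,\dots,S^k$. Each edge of $L'$ lies in equally many sets of the two sequences, and $a-a^*$ vanishes outside $L'$. Hence

$$\sum_p(a-a^*)[S^p]=\sum_p(a-a^*)[T^p].$$

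The terms on the left are nonnegative and those on the right are nonpositive. So all of them vanish. Thus *the sets $T^p$ are tight for every vector of this type*.

We may therefore apply Proposition 5 to $T^1,\dots,T^k$ in turn. At step $p$, the coefficients on the earlier rims have been fixed, and these rims are removed from $L'$. We take the core of $T^p$ as $U$, and $D=2\ell$. The resulting set $F$ has more than $m\ge t\sqrt{2\ell}$ edges. It follows that the vectors of this type have at most $\gamma_0^{|X|}$ restrictions to $X$.

The sequences were chosen maximal. So the vectors with a given type and a given restriction to $X$ satisfy the hypothesis for $i-1$ and $L'\setminus X$. Consequently,

$$|\mathcal C|\le\gamma_1^{|L'|}(1-1/\ell)^{-(i-1)|L|}\sum_x(c\gamma_0/\gamma_1)^{|X|}.$$

By the choice of $\gamma_1$, each term of the sum is at most $\ell^{-2|X|}\le\ell^{-x(L')}$. Summing over all nonnegative integral vectors $x$ on $L'$ gives $(1-1/\ell)^{-|L'|}$. This completes the induction. □

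**Proof of the upper bound in Proposition 4.** With $L'=L$ and $i=2\ell$, Proposition 6 applies to the set of all good vectors. Since $(1-1/\ell)^{-2\ell}\le16$, their number is at most $(16\gamma_1)^{|L|}\le\frac12\gamma^{|L|}$. This contradicts (5.3), and (5.1) follows. □

## 6. Discussion

The five classes of Dijkhuizen and Faigle induce facets for all $b\ge4$ simultaneously. Proposition 2 shows that this is true of every facet with right-hand side 1, and it replaces separate rank arguments by one test on a graph. For $r\ge2$, we do not know the best bound in place of $4r+2$ in Proposition 1.

Proposition 4 gives the exact exponent only when $r\le b^2$ and $r$ exceeds every fixed power of $\log n$. The exact growth rate for fixed $r$, and the range $r>b^2$, are not settled here.

Finally, recognizing a facet is a different task from finding a violated one. For a fixed labelled matching, a most violated inequality (3.4) is found in $O(m^2)$ steps, by choosing each free edge $f_{ij}$ with smallest value. Whether good matchings or trees can be found quickly enough to improve a cutting-plane algorithm remains to be tested.
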